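# The scope and speed of classwise consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the sets of classes, countable or not, for which a player can be universally consistent in every class when the opponent chooses the signals that make classes active. Under a mild regularity condition, this is possible if and only if some classification rule satisfies the two assumptions of Noguchi (2003). We also determine the optimal regret in a class that is active in $n$ of $T$ periods. Its order is $\sqrt n$, $\sqrt{n\log(T/n)}$ or $n$, according to a single number $r$ attached to the set of classes. In the middle case we find the leading constant within a factor $\sqrt2$ for every set and every game, and exactly for the hardest sets with a given $r$.

## 1 Introduction

We show which sets of classes admit a strategy that has no regret in the active periods of every class, and how fast that regret can be made to vanish. Both answers are governed by a problem in which payoffs play no part: predicting whether an unknown class is active in the current period.

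Fudenberg and Levine (1999) make a player consistent conditionally on the categories of a classification rule. Noguchi (2003) does so for the adaptive strategies of Hart and Mas-Colell (2001), and within each of countably many classes, however rarely a class is active. He assumes that the rule is eventually finer than each class and that each class meets few categories. Lehrer (2003) proves a related wide range no-regret theorem. These results give sufficient conditions, and they start from a countable list or a prior.

Online learning studies the same criterion under the names of sleeping experts and multi-group learning. For finitely many classes, regret over $n$ active periods has order $\sqrt n$ up to logarithmic factors (Blum and Mansour (2007), Luo and Schapire (2015), Blum and Lykouris (2020)). For infinite sets, Deng, Hsu and Liu (2024) and Okoroafor (2026) obtain bounds in terms of calendar time $T$ under distributional restrictions on signals. For arbitrary signals and a set of Littlestone dimension $L$, sleeping experts applied to the covers of Ben-David, Pál and Shalev-Shwartz (2009) give order $\sqrt{nL\log T}$. To our knowledge, it has not been determined which sets admit classwise consistency at all, nor what the optimal rate for a given set is.

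The purpose of this paper is to answer these two questions when the opponent chooses the signals. Theorem 1 is a converse of Noguchi's theorem: if any strategy is classwise consistent, then a classification rule with his two properties exists, and regret matching within its categories succeeds.

Theorem 2 gives the rate. Let $r$ be the least number of active periods that a predictor must be allowed to miss if its false alarms are to stay bounded. If $r=0$, regret has order $\sqrt n$. If $r=\infty$, it is linear. Otherwise, among strategies with overall regret $O(\sqrt T)$, the optimal regret lies asymptotically between
$$\nu\sqrt{r\,n\log(T/n)}\qquad\text{and}\qquad\nu\sqrt{2r\,n\log(T/n)},$$
where $\nu$ is an explicit constant of the stage game. The second expression is exact for some set with each $r$. Thus the relevant quantity is $r$, which can be far smaller than $L$.

Several ideas are borrowed. The trade-off between misses and false alarms is due to Helmbold, Littlestone and Long (2000), and $r$ is essentially the effective width of Raman et al. (2024). Our classification rule adapts the construction of collectives in Ville (1939). Lemma 2 adapts the unfolded perfect set argument (Kechris (1995), Section 21); Bousquet et al. (2021) prove a related dichotomy. The lower bounds use a change of measure familiar from change detection (Lai (1998)), and a tension between two regret guarantees of the kind found by Even-Dar et al. (2008). The upper bound combines the minimax forecasts of Sandroni (2003) and Vovk and Shafer (2005) with the chaining of subsampled predictors in Alon et al. (2021).

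Section 2 sets up the model. Section 3 states and proves the two theorems, and Section 4 discusses their limits. The strategy behind the upper bound is constructed in the Appendix.

## 2 The Model

### 2.1 The basic model and notations

A player with a finite action set $A$ repeatedly faces an opponent with a finite action set $Y$. The payoff $u(a,y)$ lies in $[0,1]$. The *regret vector* is $g(a,y):=(u(b,y)-u(a,y))_{b\in A}$. Both $u$ and $g$ extend linearly to mixed actions.

There is also an arbitrary nonempty set $X$ of *signals*. In period $t$ the opponent announces $x_t\in X$. Then $a_t$ and $y_t$ are chosen simultaneously and observed. We put $g_t:=g(a_t,y_t)$. Behavior strategies of the player and the opponent are written $\sigma$ and $\rho$. Every random choice of $\rho$ has countable support, so measurability of strategies is not an issue.

Define $\nu\ge0$ by
$$\nu^2:=\max\Big\{\sum_y\pi(y)\,(u(a,y)-u(b,y))^2:\ \pi\in\Delta(Y),\ a\text{ and }b\text{ are best replies to }\pi\Big\}.$$
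If $\nu=0$, actions with different payoff vectors have disjoint best reply regions in the interior of $\Delta(Y)$. By connectedness, one action is then always a best reply, and there is nothing to learn. We therefore assume $\nu>0$.

### 2.2 Classes and classification rules

A *class* is a set $\beta\subset X$. It is *active* in period $t$ if $x_t\in\beta$, and $n_T^\beta$ counts its active periods up to time $T$. Let $\Omega$ be a set of classes. We always assume $X\in\Omega$, so that ordinary consistency is among the requirements.

A *classification rule* $\mathcal R$ assigns to each period a *category* $\gamma_t$, which may depend on the past history, on $x_t$ and on $a_t$. Let $K_T^\beta$ be the number of categories that occur in $\beta$-active periods up to time $T$. The conditional regret in $\beta$ is
$$\mathrm{Reg}_T^\beta:=\sum_\gamma\max_{b\in A}\sum_{t\le T:\ x_t\in\beta,\ \gamma_t=\gamma}g_t[b].$$
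When no rule is mentioned, there is a single category. Any other rule can only increase $\mathrm{Reg}_T^\beta$.

Noguchi's two assumptions concern every infinite history and every $\beta\in\Omega$.

**Assumption (A1)** *There is $T_0$ such that, for each category, its periods from $T_0$ on are either all $\beta$-active or all $\beta$-inactive.*

**Assumption (A2)** *If $n_T^\beta\to\infty$, then $K_T^\beta/n_T^\beta\to0$.*

### 2.3 Predicting a class

A *predictor* is shown signals one at a time. For each it announces whether an unknown $\beta\in\Omega$ is active, and it is then told the truth. A wrong "inactive" is a *miss*, and a wrong "active" is a *false alarm*.

Let $r(\Omega)$ be the least $r$ such that, for some finite $s$, some predictor makes at most $r$ misses and $s$ false alarms for every $\beta\in\Omega$ and every sequence of signals. Put $r(\Omega)=\infty$ if there is no such $r$. For example, $r=0$ for every finite $\Omega$: announce "active" whenever some class consistent with the past contains the signal. For $X$ infinite, the set consisting of $X$ and its subsets of at most $k$ points has $r=k$.

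A *record* is an infinite sequence $(x_t,\iota_t)_{t\ge1}$ in $X\times\{0,1\}$ such that, for some $\beta\in\Omega$, $\iota_t=1$ exactly when $x_t\in\beta$. A *history class* is a $\{0,1\}$-valued function $\alpha$ of finite sequences of signals. It *generates* a record if $\iota_t=\alpha(x_1,\dots,x_t)$ for all $t$.

We call $\Omega$ *regular* if the set of records is the projection of a closed subset of $(X\times\{0,1\})^{\mathbb N}\times\mathbb N^{\mathbb N}$, where $X$ has the discrete topology. Countable sets are regular. So is any $\Omega$ formed by the sections of a Borel subset of $X\times\Theta$ with $X$ and $\Theta$ Polish, because its records form an analytic set.

## 3 Universal classwise consistency

### 3.1 Definition and main results

**Definition 1** *A strategy has universal classwise conditional consistency for $\Omega$ on $\mathcal R$ if, for all $\rho$ and all $\beta\in\Omega$, almost surely on the event $\{n_T^\beta\to\infty\}$,*
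$$\limsup_{T\to\infty}\mathrm{Reg}_T^\beta/n_T^\beta\le0.$$
*When there is a single category, we speak of universal classwise consistency.*

**Theorem 1** *For a regular $\Omega$, the following are equivalent.*

*(a) Some strategy has universal classwise consistency for $\Omega$.*

*(b) Some classification rule that depends only on signals satisfies (A1) and (A2).*

*(c) Countably many history classes generate all records.*

*(d) For every countable $X_0\subset X$, the set $\{\beta\cap X_0:\beta\in\Omega\}$ is countable.*

*For any rule as in (b), regret matching on expected regrets within each category has universal classwise conditional consistency.*

Hence, with countably many signals, a regular $\Omega$ must be countable. With real signals, the player can be consistent in every finite set of signals, but not in every half-line.

To measure speed, define for $n\le T$
$$W_\sigma(n,T,K):=\sup_\rho E\sup\{\mathrm{Reg}_t^\beta:\ \beta\in\Omega,\ 0\le t\le T,\ n_t^\beta\le n,\ K_t^\beta\le K\}.$$
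We write $W_\sigma(n,T)$ when there is a single category. The *overall regret* of $\sigma$ is $\sup_\rho E\,\mathrm{Reg}_T^X$. Limits in $(n,T)$ are taken as
$$T/n\to\infty\qquad\text{and}\qquad\log(T/n)/n\to0.$$
The second condition keeps us away from the trivial bound $W_\sigma\le n$. Below, $c$ and $C$ denote positive constants independent of $n$ and $T$.

**Theorem 2** *Let $\Omega$ be arbitrary and $r=r(\Omega)$.*

*(i) If $r=0$, some $\sigma$ has $W_\sigma(n,T)\le C\sqrt n$ for all $n\le T$, and every $\sigma$ has $W_\sigma(n,n)\ge c\sqrt n$.*

*(ii) If $1\le r<\infty$, then for every $\varepsilon>0$ some $\sigma$ satisfies*
$$W_\sigma(n,T)\le C\sqrt{n\log(eT/n)}\quad\text{for all }n\le T\tag{1}$$
*and*
$$\limsup\frac{W_\sigma(n,T)}{\sqrt{n\log(T/n)}}\le\nu\sqrt{2r}+\varepsilon.$$
*For every $\sigma$ with overall regret $O(\sqrt T)$, the limit inferior of this ratio is at least $\nu\sqrt r$. Every $\sigma$ with overall regret $o(T)$ has $\sup_TW_\sigma(n,T)\ge cn$.*

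*(iii) If $r=\infty$, every $\sigma$ has $W_\sigma(n,n)\ge cn$.*

*(iv) For each $1\le r<\infty$, there are $X$ and $\Omega$ with $r(\Omega)=r$ for which the limit inferior in (ii) is at least $\nu\sqrt{2r}$ for every $\sigma$ satisfying (1).*

The upper bounds extend to every classification rule, as Lemma 4 will show.

### 3.2 Proof of Theorem 1

We first build the opposing strategies used in all lower bounds. Let $\pi^*$, $a^+$ and $a^-$ attain $\nu$, and put
$$\varphi(y):=\frac{u(a^+,y)-u(a^-,y)}{\nu},\qquad\pi_\theta(y):=\pi^*(y)(1+\theta\varphi(y)).$$
Under $\pi^*$, $\varphi$ has mean $0$ and variance $1$.

For a best reply $a$ to $\pi^*$, let $p(a):=E_{\pi^*}[(u(a,\cdot)-u(a^-,\cdot))\varphi]/\nu$. Then $1-p(a)=E_{\pi^*}[(u(a^+,\cdot)-u(a,\cdot))\varphi]/\nu$. Both numbers are at most $1$ by the Cauchy–Schwarz inequality and the maximality of $\nu$, so $p(a)\in[0,1]$. For all other actions let $p(a):=0$.

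Choose $\theta_0>0$ so small that, for $|\theta|\le\theta_0$, we have $|\theta\varphi|\le1/2$ and those other actions remain worse than $a^-$ against $\pi_\theta$. Then
$$u(a,\pi_\theta)-u(a^-,\pi_\theta)\le\nu\theta p(a)\quad\text{for all }a,$$
with equality for $a^+$, where $p(a^+)=1$.

A *script* is a sequence $(x_t,\theta_t)$ with $|\theta_t|\le\theta_0$. It defines an opponent who announces $x_t$ and independently draws $y_t$ from $\pi_{\theta_t}$. Fix $\sigma$, and put
$$p_t:=E\,p(a_t),\qquad L_t^-:=-\nu\theta_tp_t,\qquad L_t^+:=\nu\theta_t(1-p_t).$$
These numbers do not change when the script is extended. Comparing the player with $a^-$ and with $a^+$ gives
$$E\,\mathrm{Reg}_T^\beta\ge\max\Big\{\sum_{t\le T:\,x_t\in\beta}L_t^-,\ \sum_{t\le T:\,x_t\in\beta}L_t^+\Big\}.\tag{2}$$

**Lemma 1** *Any finite script can be extended by a block of $m$ periods with a prescribed signal, using either of two tests. Each test declares the block low or high. With sums taken over the block, the following hold.*

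*Coarse test: a low block has $\sum L^-\ge\nu\theta_0m3^{-m}/2$. A high block has $\sum L^+\ge\nu\theta_0m/2$ and $\sum L^-\ge-\nu\theta_0m/2$.*

*Fine test: fix $\varepsilon\in(0,1/2)$, and let $N$ and $m/\log N$ exceed a constant depending only on $u$ and $\varepsilon$. A low block has $\sum L^-\ge\nu\sqrt{m/N}\,\log N$. A high block has $\sum L^+\ge(1-2\varepsilon)\nu\sqrt{m\log N}$ and $\sum L^-\ge-\nu\sqrt{m\log N}$.*

**Proof.** Take $\mu,\theta\in(0,\theta_0]$ and $q>0$. Consider the block with $\theta_t=-\mu$ throughout. If the average of $p_t$ over it is at least $q$, append it and call it low. Then $\sum L^-\ge\nu\mu mq$.

Otherwise append the block with $\theta_t=\theta$, and call it high. If $\bar p$ is its average of $p_t$, then $\sum L^+=\nu\theta m(1-\bar p)$ and $\sum L^-=-\nu\theta m\bar p$. The likelihood ratio of the entire play under the two extensions is
$$\Lambda=\prod_{t\text{ in the block}}\frac{1+\theta\varphi(y_t)}{1-\mu\varphi(y_t)}.$$
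The block average of $p(a_t)$ lies in $[0,1]$, so for every $z$,
$$\bar p\le e^zq+\Pr\nolimits_\theta(\log\Lambda>z).\tag{3}$$

For the coarse test take $\mu=\theta=\theta_0$ and $q=3^{-m}/2$. Since $\Lambda\le3^m$, (3) gives $\bar p\le1/2$.

For the fine test take $\mu=m^{-1/2}$, $\theta=(1-\varepsilon)\sqrt{(\log N)/m}$ and $q=N^{-1/2}\log N$. As $N$ and $m/\log N$ grow, $\theta\to0$ and $\mu/\theta\to0$. Under $\pi_\theta$, each of the $m$ independent terms of $\log\Lambda$ has mean $(\theta+\mu)^2/2+O(\theta^3)$ and variance $O(\theta^2)$. So $\log\Lambda$ has mean $((1-\varepsilon)^2+o(1))(\log N)/2$ and variance $O(\log N)$. With $z=(1-\varepsilon)(\log N)/2$, both terms in (3) tend to zero, the second by Chebyshev's inequality. Hence eventually $\bar p\le\varepsilon$. ∎

**Lemma 2** *Suppose that $\Omega$ is regular and (c) fails. Then signals can be placed at the nodes of the infinite binary tree so that, for every infinite branch, some $\beta\in\Omega$ contains the signal at a node of the branch exactly when the branch turns right there.*

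**Proof.** Call a set of records *small* if countably many history classes generate it. A countable union of small sets is small.

Let $Q$ be the closed set in the definition of regularity. For finite sequences $\tau$ in $X\times\{0,1\}$ and $\omega$ in $\mathbb N$, let $E(\tau,\omega)$ be the projection of the set of points of $Q$ that extend $(\tau,\omega)$. By assumption, $E(\emptyset,\emptyset)$ is not small.

We claim that if $E(\tau,\omega)$ is not small, then there are an extension $\tau'$ of $\tau$ and a signal $x$ such that neither $E(\tau'(x,0),\omega)$ nor $E(\tau'(x,1),\omega)$ is small.

Suppose otherwise. Let $\alpha_0$ first copy the answers in $\tau$. Thereafter, having produced $\tau'$ and seeing $x$, it gives an answer $\iota$ for which $E(\tau'(x,1-\iota),\omega)$ is small. Its values on signal sequences incompatible with $\tau$ are arbitrary.

Choose a generating sequence of history classes for each of these small sets. For $t>|\tau|$, let $\alpha_{t,i}$ agree with $\alpha_0$ before $t$, give the opposite answer at $t$, and then follow the $i$-th history class of the small set just entered. That set depends only on $x_1,\dots,x_t$, so $\alpha_{t,i}$ is a history class. Every record in $E(\tau,\omega)$ is generated by $\alpha_0$ or by some $\alpha_{t,i}$, where $t$ is its first departure from $\alpha_0$. This contradiction proves the claim.

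Each of the two sets in the claim is a countable union over the next entry of $\omega$. So in each we can lengthen $\omega$ and keep a set that is not small. Repeating the construction gives a binary tree, with the signals $x$ at its nodes. Along any branch, the pairs $(\tau,\omega)$ converge to a point of $Q$, since $Q$ is closed. Its projection is a record, which supplies the required class. ∎

**Proof of Theorem 1.** *If (c) fails, so do (a) and (d).* Take the tree of Lemma 2. Its signals form a countable set on which different branches give different classes, so (d) fails.

Given $\sigma$, walk down the tree, applying the coarse test with $m=1$ at each node and turning right exactly after high blocks. Some $\beta\in\Omega$ is active exactly in the high periods. If there are infinitely many, (2) gives $E\,\mathrm{Reg}_T^\beta\ge\nu\theta_0n_T^\beta/2$. If there are finitely many, it gives $\liminf E\,\mathrm{Reg}_T^X/T\ge\nu\theta_0/6$. Average regret is bounded and the signals are deterministic, so either conclusion contradicts Definition 1 by Fatou's lemma.

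*(c) implies (d).* Along a fixed enumeration of $X_0$, each history class generates at most one record.

*(c) implies (b).* Let $\alpha_1,\alpha_2,\dots$ generate all records. In period $t$, consider the binary sequence $(\alpha_i(x_1,\dots,x_t))_{i\ge1}$. Let $\gamma_t$ be its shortest initial segment that has so far served as a category fewer times than its length.

Fix a history and a class $\beta$, and let $\alpha_i$ generate their record. Segments shorter than $i$ are used finitely often, and every other segment determines whether $\beta$ is active. This gives (A1).

Now let $m\ge i$. If a category of length greater than $m$ occurs in an active period, then the segment obtained by deleting its last digit has already been used at least $m$ times, always in active periods. Each segment has two one-digit extensions. Hence $K_T^\beta\le2^{m+1}+2n_T^\beta/m$. As $m$ is arbitrary, (A2) follows.

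*(b) implies (a).* Let the mixed action $\lambda_t$ be proportional to the positive part of the sum of $g(\lambda_{t'},y_{t'})$ over the earlier periods of the current category, and arbitrary if that part is zero. This is the regret matching of Hart and Mas-Colell (2000), applied to expected regrets. The positive part is orthogonal to $g(\lambda_t,y_t)$, so its squared norm grows by at most $|A|$ per period.

By (A1) and the Cauchy–Schwarz inequality,
$$\mathrm{Reg}_T^\beta\le T_0+\sqrt{|A|K_T^\beta(n_T^\beta+T_0)}+\sum_{t\le T:\,x_t\in\beta}\big(u(\lambda_t,y_t)-u(a_t,y_t)\big).$$
On $\{n_T^\beta\to\infty\}$, the square root is $o(n_T^\beta)$ by (A2). The last sum is $o(n_T^\beta)$ almost surely, by the strong law for bounded martingale differences. ∎

### 3.3 Proof of Theorem 2

Two more lemmas are needed. Fix $N\ge2$. A set $F\subset\Omega$ has *$N$-depth* at least $0$ if it is nonempty. It has $N$-depth at least $k+1$ if there are signals $x_1,\dots,x_N$ such that every set
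$$F_i:=\{\beta\in F:\ x_1,\dots,x_{i-1}\notin\beta,\ x_i\in\beta\}$$
has $N$-depth at least $k$. The empty set has depth $-1$. Depth is monotone under inclusion.

**Lemma 3** *For every $N\ge2$, the $N$-depth of $\Omega$ is at least $r(\Omega)$.*

**Proof.** Suppose the depth is $d<\infty$. Let $F$ be the set of classes consistent with the answers so far. Announce "active" at $x$ exactly when $\{\beta\in F:x\in\beta\}$ has the same depth as $F$. Each miss lowers the depth, so there are at most $d$ misses.

If $N$ false alarms occurred while the depth was $k$, their signals would show that the set $F$ at the first of them had depth at least $k+1$. So there are fewer than $(d+1)N$ false alarms, and $r(\Omega)\le d$. ∎

**Lemma 4** *Suppose that some predictor makes at most $r$ misses and $s$ false alarms. For every classification rule and every $\varepsilon\in(0,1/2]$, there is a strategy $\sigma$ such that, for all $n\le T$ and $K\ge1$,*
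$$W_\sigma(n,T,K)\le C\sqrt{n\,[(1+r)\log(eT/n)+s+K]},$$
*where $C$ depends only on $u$ and $\varepsilon$. Moreover, for each fixed $K$,*
$$\limsup\frac{W_\sigma(n,T,K)}{\sqrt{n\log(T/n)}}\le\sqrt{(1+\varepsilon)(r+2\varepsilon)}\,\Big(\sqrt2\,\nu+\frac\varepsilon\nu+15\sqrt\varepsilon\Big).$$

**Proof.** The construction and its analysis are in the Appendix. ∎

**Proof of Theorem 2.** *Part (i).* Take a predictor with no misses and at most $s$ false alarms. Maintain lists of signals numbered $1,2,\dots$. Append $x_t$ to the first list for which some class contains $x_t$ and none of the earlier entries. An empty list always qualifies.

No list exceeds $s+1$ entries. Indeed, show its entries to the predictor in order. As long as the answers have been "inactive", the predictor must announce "active" to avoid a miss. The class that admitted the last entry therefore produces a false alarm at every earlier entry.

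If $x_t\in\beta$ goes to list $\ell$, then $\beta$ contains an entry of each earlier list, so $\ell\le n_t^\beta$.

For each $j\ge0$, run a separate copy of the strategy of Lemma 4 on the periods sent to lists $2^j,\dots,2^{j+1}-1$. There are at most $(s+1)2^j$ such periods. The expected maximal regret over all classes in this copy is thus $O(2^{j/2})$. A class with at most $n$ active periods meets only copies with $2^j\le n$. Summing gives $W_\sigma(n,T)\le C\sqrt n$.

For the lower bound, draw the $y_t$ independently from $\pi^*$. Comparing the player with the better of $a^+$ and $a^-$ gives $E\,\mathrm{Reg}_n^X\ge(\nu/2)E|\sum_{t\le n}\varphi(y_t)|\ge c\sqrt n$.

*Part (ii).* The upper bounds follow from Lemma 4 with $\varepsilon$ small.

Suppose that $\sigma$ has overall regret $O(\sqrt T)$. Put $N=\lfloor T/n\rfloor$ and $m=\lfloor n/r\rfloor$. We build a script in $r$ stages, starting from $F=\Omega$, whose $N$-depth is at least $r$ by Lemma 3. In each stage, take signals $x_1,\dots,x_N$ witnessing the remaining depth of $F$, and apply the fine test to them in order. At the first high block, say at $x_i$, replace $F$ by $F_i$ and end the stage. The script has length at most $rNm\le T$.

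If some stage had no high block, then at its end (2) would give overall regret at least
$$\nu\sqrt{Nm}\,\log N-r\nu\sqrt{m\log N}.$$
For large $N$ this contradicts the bound $O(\sqrt{rNm})$. So all $r$ stages are completed. A class in the final set $F$ is active exactly in the $r$ high blocks, which contain at most $n$ periods. Its expected regret is at least
$$(1-2\varepsilon)\,r\nu\sqrt{m\log N}=(1-2\varepsilon-o(1))\,\nu\sqrt{r\,n\log(T/n)}.$$
Since $\varepsilon$ is arbitrary, the limit inferior is at least $\nu\sqrt r$.

If the overall regret is only known to be $o(T)$, run one stage with the coarse test and $m=n$. For fixed $n$, a run of $N$ low blocks gives overall regret linear in $N$. So a high block occurs when $N$ is large, and some class with $n$ active periods has expected regret at least $\nu\theta_0n/2$.

*Part (iii).* If $F$ has $2$-depth at least $k+1$, its first witnessing signal splits it into two parts of $2$-depth at least $k$. By Lemma 3, we can split in this way for $n$ periods. In each period use the coarse test with $m=1$. Keep the classes containing the signal after a high block, and the others after a low block.

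Let $k$ be the number of high blocks. If $k\ge n/8$, a surviving class has expected regret at least $\nu\theta_0n/16$. Otherwise $X$ has expected regret at least $\nu\theta_0((n-k)/6-k/2)\ge\nu\theta_0n/12$.

*Part (iv).* Let $X=\mathbb N^2$. Let $\Omega$ consist of $X$, all columns, and all unions of at most $r$ rows.

Each of these three families has a predictor with at most $r$ misses and no false alarms. Announce "active" when one of the three does, and discard a predictor after its first false alarm. This shows $r(\Omega)\le r$. Conversely, present signals from ever new rows and contradict every announcement until $r$ misses have occurred. This forces $r$ misses or unboundedly many false alarms. So $r(\Omega)=r$.

Let $\sigma$ satisfy (1), and fix $J$. Put
$$N_1=\lfloor T/n\rfloor,\qquad N_{j+1}=\lfloor\sqrt{N_j}\rfloor,\qquad m_j=\lfloor2^{-j}n/r\rfloor.$$
Start with $N_1$ rows. In stage $j=1,\dots,J$, apply the fine test with parameters $(m_j,N_j)$ to the signals $(i,j)$, as $i$ runs through the current $N_j$ rows. Stop when $N_{j+1}$ blocks have been high, and retain their rows. The total length is at most $T$.

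If stage $j$ ran out of rows, column $j$ would have $N_jm_j$ active periods and expected regret at least
$$\tfrac{\nu}{2}\sqrt{N_jm_j}\,\log N_j-\nu\sqrt{N_jm_j\log N_j}.$$
But $\log(eT/m_j)=O(\log N_j)$, so (1) bounds this regret by $O(\sqrt{N_jm_j\log N_j})$. Hence eventually all stages are completed.

The union of $r$ rows retained at the end has at most $n$ active periods, all in high blocks. Since $\log N_j\sim2^{1-j}\log(T/n)$, its expected regret is at least
$$(1-2\varepsilon)\,r\nu\sum_{j=1}^J\sqrt{m_j\log N_j}\ \sim\ (1-2\varepsilon)(1-2^{-J})\,\nu\sqrt{2r\,n\log(T/n)}.$$
Letting $\varepsilon\to0$ and $J\to\infty$ completes the proof. ∎

## 4 Concluding Remarks

Our positive results hold for every sequence of signals, including signals computed from past play. The negative results use the opponent's freedom to choose signals. Without it, condition (d) is not necessary. For example, if $x_t=t$, classifying by the intervals $[2^j,2^{j+1})$ satisfies (A1) and (A2) for all unions of those intervals. We have no characterization for a prescribed signal process.

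Noguchi (2003) also lets classes depend on the current action. When the signal is a function of the past history and the current action, condition (c) and our classification rule still supply the hypotheses (A1) and (A2) of his theorem, for a countable set of classes. Lemma 4 allows categories, but not classes, to depend on the current action.

Finally, for a particular $\Omega$ we locate the optimal constant only in the interval $[\nu\sqrt r,\nu\sqrt{2r}]$. Part (iv) shows that the upper end is attained. The exact value for every $\Omega$ remains open.

## Appendix

**Proof of Lemma 4.** The player will best respond to random beliefs, chosen so that a population of fictitious bettors cannot become rich. We then show that large regret in a class would make them rich.

*Step 1: Beliefs and bets.* Fix a best reply $a(\pi)$ to each $\pi\in\Delta(Y)$. In period $t$ the player privately draws a belief $\pi_t$ and plays $a_t=a(\pi_t)$. Averaging over past beliefs, conditionally on the public history, turns this into a behavior strategy. Put
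$$v_t:=g(a_t,\pi_t)\le0,\qquad e_t:=g_t-v_t.$$

After seeing $x_t$, a *bettor* names a stake $w\in\mathbb R^A$ for each possible value of $\pi_t$. Its wealth is multiplied by $\exp(w\cdot e_t-\psi_t(w))$, where
$$\psi_t(w):=\log\sum_y\pi_t(y)\exp\big(w\cdot(g(a_t,y)-v_t)\big).$$
The total wealth of a population with bounded stakes is therefore multiplied by a factor $B(\pi_t,y_t)$ with $\sum_y\pi(y)B(\pi,y)=1$ for every $\pi$.

For every $\zeta>0$, some finitely supported distribution of beliefs has
$$E\,B(\pi,y)<1+\zeta\quad\text{for all }y.\tag{4}$$
Otherwise we could separate the convex hull of the vectors $B(\pi,\cdot)$ from the set of vectors with all coordinates below $1+\zeta$. This would give $\pi^\circ\in\Delta(Y)$ with $\pi^\circ\cdot B(\pi,\cdot)\ge1+\zeta$ for all $\pi$, which fails at $\pi=\pi^\circ$.

Hoeffding's lemma states that $\log Ee^{\eta(U-EU)}\le\eta^2/2$ for a random variable $U\in[-1,1]$. Hence
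$$\nu(\eta)^2:=\sup_{\pi,b}\frac2{\eta^2}\log\sum_y\pi(y)e^{\eta g(a(\pi),y)[b]}$$
lies in $[0,1]$. We also have
$$\limsup_{\eta\downarrow0}\nu(\eta)\le\nu.\tag{5}$$
To see this, write $U=g(a(\pi),y)[b]$. The expression under the supremum is at most $2E_\pi U/\eta+e^\eta E_\pi U^2$, and $E_\pi U\le0$. Suppose it exceeds $\nu^2+\delta$, with $\delta>0$, along a sequence with $\eta\to0$. Pass to a subsequence on which $a(\pi)$ and $b$ are constant and $\pi$ converges. Then $E_\pi U\to0$, so both actions are best replies to the limit. There $E_\pi U^2\ge\nu^2+\delta$, contrary to the definition of $\nu$.

*Step 2: The strategy.* Consider triples $(m,D,K)$ with $m\in\{(1+\varepsilon)^j:j\ge0\}$, $D\in\{2,4,8,\dots\}$ and $K\in\{1,2,\dots\}$. Put
$$M:=r+s+K,\qquad\Gamma:=(r+2\varepsilon)\log D+c_1M,$$
where $c_1\ge1$ will depend only on $\varepsilon$ and $|A|$.

For each triple with $\Gamma\le m$, create a *team* of bettors with capital $m^\varepsilon D^{-\varepsilon}K^{-2}$. It bets only in the window of periods $m<t\le mD$. Only finitely many teams have $m\le T$. Their total capital is at most $c_2T^\varepsilon$, where $c_2$ depends only on $\varepsilon$.

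In period $t$, the player applies (4), with $\zeta=2^{-t}$, to the teams with $m<t$. If there are none, the belief is arbitrary.

Fix a team $(m,D,K)$. Let $S_t$ be the total wealth of all teams whose first index is at most $mD$. Up to time $mD$, the process $S_t/\prod_{t'\le t}(1+2^{-t'})$ is a nonnegative supermartingale. This uses only that $y_t$ is independent of $\pi_t$, given the past and $x_t$. Put
$$Z:=\log\max_{0\le t\le mD}S_t/S_0\ge0.$$
The maximal inequality for nonnegative supermartingales gives $\Pr(Z>1+z)\le e^{-z}$, so $EZ\le2$. Throughout its window, the team's wealth is at most $c_2D^{2\varepsilon}K^2e^Z$ times its capital.

*Step 3: The members of a team.* A *label* of a period is either $0\in\mathbb R^A$, meaning "inactive", or a unit vector $\mathbf 1_b$, meaning "active, to be compared with $b$".

Given a list of earlier labelled periods, we form a *guess* for the current period as follows. Feed the signals and activities on the list to the predictor. Let the *remembered action* $b$ be the action in the latest nonzero label on the list from the current category, or a fixed action if there is none. The guess is $\mathbf 1_b$ if the predictor announces "active", and $0$ otherwise. It may depend on $\pi_t$ through the category, as Step 1 allows.

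For $l\ge0$, put
$$\delta_l:=\varepsilon2^{-l},\qquad q_l:=\min\{1,M/(\delta_lm)\},$$
and let $l^*$ be the first $l$ with $q_l=1$. Give a share $2^{-l-1}$ of the team's capital to *level* $l$, for $l=0,\dots,l^*$, and leave the rest idle. Within level $l$, capital is spread over bettors according to the following random construction.

Draw independent uniform variables $\xi_t\in[0,1]$. A period of the window is *$l$-sampled* if $\xi_t\le q_l$. Each $l$-sampled period receives a random label, based on the list of earlier $l$-sampled periods:

- An announcement "inactive" is reversed with probability $\delta_l/D$.
- An announcement "active" is reversed with probability $\delta_l$.
- If the result is "active", the action is the remembered one with probability $1-\delta_l$, and is uniform on $A$ with probability $\delta_l$.

Let $f_t^l$ be this label if $t$ is $l$-sampled, and the guess otherwise. Every $(l-1)$-sampled period is $l$-sampled. So the same bettor can form $f_t^{l-1}$, using its labels on the $(l-1)$-sampled periods only. The stakes are $\eta_0f_t^0$ at level $0$ and $\eta_l(f_t^l-f_t^{l-1})$ at level $l\ge1$, where
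$$\eta_0:=\nu^{-1}\sqrt{2\Gamma/m},\qquad\eta_l:=\sqrt{\Gamma/(\delta_lm)}.$$

*Step 4: Bettors with true labels.* Fix a realized play and an initial segment of the window. Let $\beta\in\Omega$ have at most $m$ active periods in this segment, lying in at most $K$ categories. Choose any action $b(\gamma)$ for each category. The *true label* is $z_t:=\mathbf 1_{b(\gamma_t)}$ if $x_t\in\beta$, and $z_t:=0$ otherwise.

In this step and the next, sums run over the segment and $E_\xi$ averages over $\xi$ with the play held fixed. We now let $f^l$ denote the sequence obtained when all sampled periods carry their true labels. It is a function of $\xi$, the same at levels $l$ and $l+1$, and $f^{l^*}=z$.

With true labels, the sampled periods contain at most $r$ misses and $s$ false alarms. They contain at most $K$ active periods with a wrong remembered action. So at most $M$ guesses in sampled periods are wrong. Whether the guess at $t$ is wrong does not depend on $\xi_t$. Hence the expected number of wrong guesses in the segment is at most $M/q_l$. As $f^l=z$ when $q_l=1$, in all cases
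$$E_\xi\#\{t:f_t^l\ne z_t\}\le\delta_lm.\tag{6}$$

Let $P_l$ be the probability, given $\xi$, that the level-$l$ construction draws only true labels in the segment. On average there are at most $DM/\delta_l$ sampled periods, and at most $M/\delta_l$ sampled active periods. Using $-\log(1-x)\le2x$ for $0\le x\le1/2$, we get
$$\begin{aligned}E_\xi[-\log P_l]&\le r\log\frac D{\delta_l}+s\log\frac1{\delta_l}+K\log\frac{|A|}{\delta_l}+6M\\&\le r\log D+M\Big(\log\frac{|A|}{\delta_l}+6\Big).\end{aligned}$$

Let $G_l:=\sum(w_t\cdot e_t-\psi_t(w_t))$, where $w_t$ is the level-$l$ stake under true labels. Level $l$ multiplies its capital by at least $E_\xi[P_le^{G_l}]$. By Step 2, this factor is at most $2^{l+1}c_2D^{2\varepsilon}K^2e^Z$. Take logarithms and apply Jensen's inequality. For $c_1$ large enough,
$$E_\xi G_l\le Z+(l+1)\Gamma\qquad(0\le l\le l^*).\tag{7}$$

*Step 5: Regret within a window.* If $f$ and $f'$ are labels, then $(f-f')\cdot g(a,y)\in[-1,1]$. So $\psi_t(\eta(f-f'))$ is at most $\eta^2/2$, and it is zero when $f=f'$.

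Let $l\ge1$. By (6), $f^l$ and $f^{l-1}$ differ in at most $3\delta_lm$ periods on average. Then (7) gives
$$E_\xi\sum(f_t^l-f_t^{l-1})\cdot e_t\le2^{-l/2}\sqrt{\varepsilon m\Gamma}\,\Big(l+\frac52+\frac Z\Gamma\Big).\tag{8}$$

At level $0$, consider $\psi_t(\eta_0f_t^0)+\eta_0z_t\cdot v_t$. It is zero if $f_t^0=z_t=0$. It is at most $\eta_0^2\nu(\eta_0)^2/2$ if $f_t^0=z_t\ne0$, by the definition of $\nu(\eta)$. It is at most $\eta_0^2/2$ if $f_t^0\ne z_t$, because $v_t\le0$. Thus (6) and (7) give
$$E_\xi\sum f_t^0\cdot e_t+\sum z_t\cdot v_t\le\frac{Z+\Gamma}{\eta_0}+\frac{\eta_0m}2\big(\nu(\eta_0)^2+\varepsilon\big).\tag{9}$$

Add (9) and the inequalities (8) for $l=1,\dots,l^*$. The left sides telescope to $\sum z_t\cdot g_t$. Since $\sum_{l\ge1}2^{-l/2}(l+5/2)<15$,
$$\sum z_t\cdot g_t\le\sqrt{m\Gamma}\,\Big(\frac{\nu^2+\nu(\eta_0)^2+\varepsilon}{\sqrt2\,\nu}+15\sqrt\varepsilon+\frac{3Z}\Gamma\Big).\tag{10}$$
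This holds simultaneously for all segments, classes and choices $b(\cdot)$ admitted in Step 4. The right side has expectation at most $C\sqrt{m\Gamma}$. For a triple with $\Gamma>m$ there is no team, but then $\sum z_t\cdot g_t\le m\le\sqrt{m\Gamma}$ holds trivially.

*Step 6: Conclusion.* Fix $n\le T$ and $K$. Write $m_j:=(1+\varepsilon)^j$, and let $m_J$ be the first of these numbers that is at least $n$. Let $D$ be the least power of two with $D\ge\max\{2,T/n\}$. Then $m_J\le(1+\varepsilon)n$ and $D\le2T/n$.

The regret $\mathrm{Reg}_t^\beta$ is the maximum over $b(\cdot)$ of $\sum_{t'\le t}z_{t'}\cdot g_{t'}$. For $\beta$ and $t$ as in the definition of $W_\sigma(n,T,K)$, split this sum into three parts.

- Period $1$ contributes at most $1$.
- For $j<J$, the interval $(m_j,m_{j+1}]$ contains at most $m_j$ periods. Apply Step 5 with the triple $(m_j,2,K)$. The expectations of these bounds sum to at most $C\sqrt{nM}$.
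- For the periods after $m_J$, apply Step 5 with the triple $(m_J,D,K)$. The expectation of this bound is at most $C\sqrt{n[(1+r)\log(eT/n)+s+K]}$.

This proves the first assertion.

For the second, fix $K$ and pass to the limit. The first two parts are $o(\sqrt{n\log(T/n)})$. In the third, $\Gamma\sim(r+2\varepsilon)\log(T/n)$, so $\Gamma\to\infty$ and $\Gamma/m_J\to0$. The team therefore exists eventually, $\eta_0\to0$, and $EZ/\Gamma\to0$. The stated bound now follows from (5) and (10). ∎

## References

Alon, N., O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev (2021) "Adversarial Laws of Large Numbers and Optimal Regret in Online Classification," Proc. STOC; arXiv:2101.09054.

Ben-David, S., D. Pál, and S. Shalev-Shwartz (2009) "Agnostic Online Learning," Proc. COLT.

Blum, A., and T. Lykouris (2020) "Advancing Subgroup Fairness via Sleeping Experts," Proc. ITCS; arXiv:1909.08375.

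Blum, A., and Y. Mansour (2007) "From External to Internal Regret," J. Mach. Learn. Res. **8**, 1307-1324.

Bousquet, O., S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff (2021) "A Theory of Universal Learning," Proc. STOC.

Deng, S., D. Hsu, and J. Liu (2024) "Group-wise Oracle-efficient Algorithms for Online Multi-group Learning," arXiv:2406.05287.

Even-Dar, E., M. Kearns, Y. Mansour, and J. Wortman (2008) "Regret to the Best vs. Regret to the Average," Mach. Learn. **72**, 21-37.

Fudenberg, D., and D. K. Levine (1999) "Conditional Universal Consistency," Games and Econ. Behav. **29**, 104-130.

Hart, S., and A. Mas-Colell (2000) "A Simple Adaptive Procedure Leading to Correlated Equilibrium," Econometrica **68**, 1127-1150.

Hart, S., and A. Mas-Colell (2001) "A General Class of Adaptive Strategies," J. Econ. Theory **98**, 26-54.

Helmbold, D. P., N. Littlestone, and P. M. Long (2000) "Apple Tasting," Inform. and Comput. **161**, 85-139.

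Kechris, A. S. (1995) *Classical Descriptive Set Theory*, Springer.

Lai, T. L. (1998) "Information Bounds and Quick Detection of Parameter Changes in Stochastic Systems," IEEE Trans. Inform. Theory **44**, 2917-2929.

Lehrer, E. (2003) "A Wide Range No-Regret Theorem," Games and Econ. Behav. **42**, 101-115.

Luo, H., and R. E. Schapire (2015) "Achieving All with No Parameters: Adaptive NormalHedge," arXiv:1502.05934.

Noguchi, Y. (2003) "Conditional Adaptive Strategies," Economics Bulletin **3**(26), 1-10.

Okoroafor, P. (2026) "Sample-Optimal Multi-Group Learning with an ERM Oracle," arXiv:2610.15916.

Raman, V., U. Subedi, A. Raman, and A. Tewari (2024) "Apple Tasting: Combinatorial Dimensions and Minimax Rates," Proc. COLT.

Sandroni, A. (2003) "The Reproducible Properties of Correct Forecasts," Int. J. Game Theory **32**, 151-159.

Ville, J. (1939) *Étude Critique de la Notion de Collectif*, Gauthier-Villars.

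Vovk, V., and G. Shafer (2005) "Good Randomized Sequential Probability Forecasting Is Always Possible," J. Roy. Statist. Soc. B **67**, 747-763.
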